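# A Sharp Condition for Edge Preservation by Convex Potentials in Noiseless Tomography

Claude

*Autonomous unpublished manuscript*

***Abstract*—Charbonnier, Blanc-Féraud, Aubert, and Barlaud gave three conditions for a potential to be edge-preserving, and offered $2\sqrt{1+t^2}-2$ as a simpler equivalent of Green's $2\log\cosh t$. We determine which convex $C^1$ potentials can keep an edge one pixel wide as the grid is refined. The data are the complete noiseless projections of a bounded integrable object, and the parameters are fixed in physical units. The answer is an integral test, which is necessary and sufficient. Green's potential passes it. The Charbonnier potential fails it, so its reconstructions have slopes bounded independently of the grid. If object and image have size at most $A$, with $A$ large, and the regularization weight is $\lambda^2$, the largest slope on fine grids is $\exp(\Theta(A^3/\lambda^2))$. The same test governs the isotropic continuous model with smooth potentials. For the isotropic model on the whole plane, we also give one object whose edge is lost by every convex potential, for all parameters.**

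## I. Introduction

Regularized reconstruction should remove oscillations and keep discontinuities. Charbonnier *et al.* [1] asked which potentials $\varphi$, applied to differences of neighboring pixels, achieve this. A heuristic study led them to three *conditions for edge preservation*:

$$\frac{\varphi'(t)}{2t}\ \text{is continuous and strictly decreasing},\qquad \lim_{t\to\infty}\frac{\varphi'(t)}{2t}=0,\qquad \lim_{t\to0^+}\frac{\varphi'(t)}{2t}=M\in(0,\infty). \tag{1}$$

They concluded that convex potentials can preserve edges. Their examples were Green's potential [2] and the one now named after Charbonnier,

$$\varphi_{GR}(t)=2\log\cosh t,\qquad \varphi_{HS}(t)=2\sqrt{1+t^2}-2,$$

which they regarded as behaving alike. Their application was tomography.

Much has since been proved about edges in denoising. For total variation and many other convex regularizers, the jumps of the solution lie among those of the data [3], [4]. For one-dimensional signals and $\varphi''(t)\sim t^{-\mu}$, the value $\mu=2$ separates regular from discontinuous solutions [5]. Divergence of $\int^\infty t\varphi''(t)\,dt$ characterizes Lipschitz solvability of the Dirichlet problem on general smooth domains [6]. By these standards $\varphi_{HS}$, which has $\mu=3$, permits jumps.

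The value $\mu=3$ is itself a threshold for interior regularity [7], [8]. In particular, graphs of Lipschitz mean curvature obey a classical gradient bound [9]. In tomography, however, the back-projected residual misses Lipschitz continuity by a logarithm. One-dimensional results show that logarithms can decide whether a jump occurs [10], [11]. To our knowledge, no earlier result settles the tomographic case, or the pixel model of [1] uniformly in the grid.

Our first contribution is the exact condition under which a convex potential can keep an edge in that model, with complete noiseless data. The potential $\varphi_{GR}$ satisfies it and $\varphi_{HS}$ does not. Our second contribution measures the failure of $\varphi_{HS}$ at high contrast, by upper and lower bounds that match up to constants in the exponent. Our third concerns the isotropic continuous model, where we also show that no convex potential can *guarantee* that a given edge survives.

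Section II states the model and the condition. Section III contains the quantitative bounds, Section IV treats the isotropic model, and Section V concludes. The proofs are in the Appendixes.

## II. The Condition for Edge Preservation

### A. Regularized Reconstruction

We call $\varphi$ *admissible* if it is even, convex and $C^1$, with $\varphi(0)=0$ and $\varphi'(t)>0$ for $t>0$. Every convex potential allowed in [1] is admissible. We write

$$L=\lim_{t\to\infty}\varphi'(t)\in(0,\infty],\qquad \varepsilon(t)=L-\varphi'(t).$$

The square $Q=(-\frac12,\frac12)^2$ is divided into $N\times N$ pixels of side $h=1/N$, with $N$ even. An *image* $f$ is constant on each pixel and zero outside $Q$. Its *mirror extension* $\tilde f$ is obtained by repeated reflection in the sides of $Q$, and has period 2 in each variable.

The clique directions are $d=(1,0),(0,1)$, with weight $c_d=1$, and $d=(1,\pm1)$, with weight $c_d=\gamma\in[0,1]$. This covers the four-neighbor and eight-neighbor models of [1]. Let

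$$D_df(x)=\frac{\tilde f(x+hd)-\tilde f(x)}{h|d|},\qquad E_N(f)=\frac{h^2}{4}\sum_x\sum_d c_d\,\varphi(D_df(x)),$$

where $x$ runs over the $4N^2$ pixels of one period. The *reconstruction* of an object $g$ is the image that minimizes

$$J(f)=\|Rg-Rf\|^2+\lambda^2E_N(f). \tag{2}$$

If $\lambda_0$ and $\delta$ are the parameters of [1], then (2) results from setting $\lambda=\lambda_0/\delta$ and measuring grey levels in units of $\delta/h$. Refining the grid with $\varphi$ and $\lambda$ fixed therefore keeps the threshold on the physical slope fixed.

Our main case is *tomography*. Here $R$ is the Radon transform, and the data norm is that of $L^2([0,\pi)\times\mathbb R,\ d\theta\,ds/2\pi)$. Then $K=R^*R$ is convolution with $1/(2\pi|x|)$, whose Fourier symbol is $1/|\xi|$ [12]. An *object* is any function on $\mathbb R^2$ with

$$\|g\|_*=\max(\|g\|_{L^1},\|g\|_{L^\infty})<\infty .$$

It may extend beyond the field of view $Q$.

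For comparison we treat two more problems, in which objects belong to $L^\infty(Q)$ and data to $L^2(Q)$. In *denoising*, $R$ is the identity. In *deblurring*, $Rg=\psi*\tilde g$, where $\psi\in W^{1,1}(\mathbb R^2)$ is even in each variable and $R$ is assumed injective. A Gaussian is an example. In all three problems the reconstruction exists and is unique.

### B. The Integral Test

The first-order condition for (2) is

$$\sum_d\sum_\pm\frac{c_d}{h|d|}\,\varphi'\!\left(\frac{\tilde f(x)-\tilde f(x\pm hd)}{h|d|}\right)=w(x),\qquad w=\frac{2}{\lambda^2}PK(g-f), \tag{3}$$

where $P$ averages over pixels. The three problems differ in the smoothness of $w$. For $0\le s\le1$, put

$$\sigma(s)=\begin{cases}s&\text{in denoising},\\ s^2\log(e/s)&\text{in tomography},\\ s^2&\text{in deblurring},\end{cases}\qquad \rho(y)=\sigma^{-1}(\min(y,1)).$$

The function $\omega(s)=\sigma(s)/s$ will bound the increments of $w$. It is nondecreasing, so

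$$\rho(Cy)\le C\rho(y)\qquad\text{for } C\ge1. \tag{4}$$

In tomography $s^2\le\sigma(s)\le s$, which gives

$$\sqrt{\frac{y}{\log(e/y)}}\le\rho(y)\le\sqrt{\frac{2y}{\log(e/y)}}\qquad(0<y\le1). \tag{5}$$

The condition to be added to (1) is

$$L<\infty\quad\text{and}\quad\int_0^\infty\rho(\varepsilon(t))\,dt<\infty. \tag{6}$$

In tomography it asks that $\sqrt{\varepsilon(t)/\log(1/\varepsilon(t))}$ be integrable at infinity. Let $T(f)$ denote the largest horizontal or vertical slope $|D_df(x)|$.

*Theorem 1:* Fix an admissible $\varphi$, a weight $\lambda>0$, and one of the three problems.

1) If (6) fails, then for every $A$ there is a $T_0$ such that $T(f)\le T_0$ for every $N$ and every reconstruction $f$ of an object with $\|g\|_*\le A$.

2) If (6) holds, then for every $a>0$ there is an $A$ with the following property. For every $N$, some object with $\|g\|_*\le A$ jumps across the line $x_1=0$, and its reconstruction differs by exactly $a$ between the two middle columns, in every row.

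In the first case, adjacent pixels differ by at most $T_0/N$. Every transition of fixed height is then spread over a number of pixels proportional to $N$. Table I lists examples. Its first two rows follow from $\varepsilon_{GR}(t)\sim4e^{-2t}$ and $\varepsilon_{HS}(t)\sim t^{-2}$.

**TABLE I. When Condition (6) Holds**

| Potential | Denoising | Tomography | Deblurring |
|---|---|---|---|
| $\varphi_{GR}$ | yes | yes | yes |
| $\varphi_{HS}$ | yes | **no** | no |
| $\varepsilon(t)\sim t^{-\alpha}$ | $\alpha>1$ | $\alpha>2$ | $\alpha>2$ |
| $\varepsilon(t)\sim t^{-2}(\log t)^{-\beta}$ | yes | $\beta>1$ | $\beta>2$ |
| $L=\infty$ | no | no | no |

The denoising column agrees with the thresholds in [5] and [6]. The fourth row shows that tomography has a threshold of its own.

## III. How Steep a Reconstruction Can Be

### A. An Upper Bound

The reason for (6) can be seen informally. At an edge, the flux $\varphi'(\text{slope})$ is near its maximum $L$. Its derivative is governed by $w$, so at distance $s$ the flux has fallen by at most about $\sigma(s)$. The slope therefore exceeds $t$ over a width of about $\rho(\varepsilon(t))$. Integrating in $t$ gives the total rise of the image, which must be finite. The next theorem, proved in Appendix A, makes this rigorous on the two-dimensional grid.

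*Theorem 2:* Let $\varphi$ be admissible, let $f$ be the reconstruction of $g$, and let $T=T(f)$.

1) There is a $C_0\ge1$, depending only on $R$, such that for every positive $\kappa\ge C_0\|g-f\|_*/\lambda^2$,

$$\int_0^T\rho\!\left(\frac{\varphi'(T)-\varphi'(t)}{\kappa}\right)dt\ \le\ \max_Qf-\min_Qf. \tag{7}$$

2) If $\|g\|_*\le A$, then $\|f\|_\infty\le B$, where $B$ depends only on $A$, $\varphi$, $\lambda$ and $R$.

This implies the first part of Theorem 1. Indeed, $\kappa$ can be fixed independently of $N$, and the right side of (7) is at most $2B$. If (6) fails, the left side tends to infinity with $T$, by monotone convergence and (4).

### B. Objects with Steep Reconstructions

The converse rests on a construction given in Appendix B.

*Theorem 3:* Let $\varphi$ be admissible with $L<\infty$, and let $T>0$. Let $k=1$ or, in tomography, any $k\ge1$. For every $N$ there is an object $g$ whose reconstruction $f$ has slope $T$ between the two middle columns, in every row, and satisfies

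$$\|g-f\|_*\le C\lambda^2k^2,\qquad \|f\|_\infty\le\frac TN+\frac Ck\int_0^T\rho(\varepsilon(t))\,dt. \tag{8}$$

Here $C$ depends only on $L$ and $R$. Inside $Q$, the object jumps by at least $T/N$ across $x_1=0$.

Taking $T=aN$ and $k=1$ proves the second part of Theorem 1. In tomography these objects are not supported in $Q$: they have a tail of order $|x|^{-3}$ at most.

### C. The Charbonnier Potential

For $\varphi_{HS}$ the two bounds meet. Let $S(A,\lambda,N)$ be the supremum of $T(f)$ over all objects $g$ and their reconstructions $f$ such that $\|g\|_*\le A$ and $\|f\|_\infty\le A$.

*Theorem 4:* Consider tomography with $\varphi=\varphi_{HS}$. There are absolute constants $c,C>0$ such that, for all $\lambda>0$, all $A\ge C\max(1,\lambda^2)$ and all even $N$,

$$c\min\left\{AN,\ e^{cA^3/\lambda^2}\right\}\ \le\ S(A,\lambda,N)\ \le\ \min\left\{2AN,\ e^{CA^3/\lambda^2}\right\}.$$

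The proof is in Appendix C. For $\varphi_{GR}$, in a range of the same form, (8) shows that $S$ is of order $AN$ on every grid. For $\varphi_{HS}$, a one-pixel edge of height comparable to $A$ requires $A^3/\lambda^2$ to be at least of order $\log(AN)$. This requirement grows slowly, so the two potentials can look alike on coarse grids at high contrast.

## IV. The Isotropic Model

### A. The Same Condition

The Charbonnier potential is often applied to the length of the gradient. We therefore replace $E_N$ in (2) by

$$E(f)=\int\varphi(|\nabla f|)\,dx+L\int|D^sf|. \tag{9}$$

Here $f$ has bounded variation and $D^sf$ is the singular part of its derivative [13]. If $L=\infty$, we require $D^sf=0$.

*Theorem 5:* Consider tomography with the regularizer (9) on $Q$ and any $\lambda>0$. Suppose that $\varphi$ is admissible and satisfies (1), and that $\xi\mapsto\varphi(|\xi|)$ is $C^3$. If (6) fails, the reconstruction of every object is Lipschitz on $Q$. If (6) holds, some object has a reconstruction that jumps along a segment.

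The proof is in Appendix D. Both $\varphi_{HS}$ and $\varphi_{GR}$ meet the hypotheses.

### B. An Edge That No Convex Potential Keeps

Condition (6) says that *some* edge survives. One might hope that a stronger condition makes every edge survive once $\lambda$ is small. We show that this is false in the isotropic model with no restriction on the field of view.

Let $H=\dot H^{-1/2}(\mathbb R^2)$ be the completion of the space of objects under the norm $\|Rg\|$. We take (9) over $\mathbb R^2$, with $E=\infty$ outside $BV_{\rm loc}$. It is convex and lower semicontinuous on $H$, so the criterion has a unique minimizer in $H$. Our object is a cold disk in a warm halo:

$$g(x)=\begin{cases}(2-|x|)^4,&1<|x|<2,\\0,&\text{otherwise}.\end{cases} \tag{10}$$

*Theorem 6:* In this whole-plane model, for every admissible $\varphi$ and every $\lambda>0$, the reconstruction of (10) is continuous on $\mathbb R^2\setminus\{0\}$.

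The proof is in Appendix E. The jump on the unit circle is thus neither kept nor moved to another circle. Since $\varphi(t/\delta)$ is admissible whenever $\varphi$ is, no change of threshold or contrast restores it.

## V. Conclusion

The conditions (1) do not decide whether a convex potential keeps edges under grid refinement. With complete noiseless data and fixed physical parameters, the test (6) does. In tomography it separates the two convex potentials of [1], and Theorem 4 quantifies the difference. In the isotropic whole-plane model, no convex potential keeps every edge, however small the regularization weight.

Three questions remain. Our upper bound uses a modulus of continuity of the back-projected residual, so it does not cover white noise. We have not shown that the tomographic objects of Theorem 3 can be supported inside the field of view. Finally, nonconvex potentials, which can create edges by a different mechanism [14], are outside our method.

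## Appendix A: Proof of Theorem 2

*1) The residual.* We claim that, for $x,y\in Q$ with $s=|x-y|\le1$,

$$|Kv(x)-Kv(y)|\le C\|v\|_*\,\omega(s). \tag{A1}$$

This is immediate in denoising, and follows from $\nabla\psi\in L^1$ in deblurring. In tomography, the points $z$ with $|z-x|\le2s$ contribute at most $Cs\|v\|_\infty$. Elsewhere the two kernels differ by at most $Cs/|z-x|^2$. Hence the region $2s<|z-x|\le2$ contributes at most $Cs\log(1/s)\|v\|_\infty$, and the rest at most $Cs\|v\|_1$.

We now identify $f$ and $w$ with their mirror extensions, so that (3) holds at every pixel of the plane. Folding the plane onto $Q$ does not increase distances. For a suitable $C_0$, (A1) therefore gives

$$|w(x+jhe)-w(x)|\le\kappa\,\omega(jh)\qquad(1\le j\le N) \tag{A2}$$

for each coordinate vector $e$.

*2) The inequality (7).* We use a lattice form of the two-point maximum principle of [15] and [16]. Assume $T>0$, and let $e$ be a coordinate direction in which $T$ is attained. Put

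$$M_j=\max_x\,[f(x+jhe)-f(x)],\qquad t_j=(M_j-M_{j-1})/h .$$

Then $M_0=0$, and $t_1=T$ by mirror symmetry. Fix $1\le j<N$, and let $x$ and $y=x+jhe$ attain $M_j$.

Translating both points by $\pm hd$ cannot increase their difference. Thus

$$f(y)-f(y\pm hd)\ge f(x)-f(x\pm hd).$$

Since $\varphi'$ is nondecreasing, each direction $d\ne e$ in (3) makes a nonnegative contribution to $w(y)-w(x)$.

For $d=e$ we move one point at a time. The definitions of $M_{j-1}$ and $M_{j+1}$ give

$$f(y)-f(y-he)\ge ht_j,\qquad f(y+he)-f(y)\le ht_{j+1},$$
$$f(x+he)-f(x)\ge ht_j,\qquad f(x)-f(x-he)\le ht_{j+1}.$$

Inserting these in (3) and using (A2), we obtain

$$\frac2h\,[\varphi'(t_j)-\varphi'(t_{j+1})]\le w(y)-w(x)\le\kappa\,\omega(jh).$$

We sum over $j$. Since $\omega$ is nondecreasing,

$$\varphi'(t_{j+1})\ge\varphi'(T)-\kappa\,\sigma(jh)\qquad(0\le j<N). \tag{A3}$$

Let $n\le N$ be the largest index such that $t_1,\dots,t_n$ are all positive. For $0\le t<T$, let $r(t)\le1$ be the integrand in (7). By (A3), $t_{j+1}>t$ whenever $0\le jh<r(t)$. These indices form an initial segment with at least $r(t)/h$ elements. Therefore

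$$M_n=h\sum_{j=1}^nt_j=\int_0^\infty h\,\#\{j\le n:t_j>t\}\,dt\ \ge\ \int_0^Tr(t)\,dt.$$

As $M_n\le\max f-\min f$, this proves (7).

*3) The amplitude.* In denoising, clipping $f$ to $[-A,A]$ increases neither term of $J$, so $B=A$. In the other two problems we use Stampacchia's truncation method; see [17] for related bounds for total variation. The constants below do not depend on $N$.

Let $\mathrm{TV}$ denote total variation in $Q$. For an image it equals $h^2\sum|D_df|$, summed over the horizontal and vertical pairs inside $Q$. Convexity gives $\varphi(t)\ge\varphi(1)(|t|-1)$. Hence $J(f)\le J(0)$ bounds both $\mathrm{TV}(f)$ and $\|Rf\|$.

The Sobolev–Poincaré inequality then bounds $f$ minus its mean in $L^2(Q)$. Since $R$ is bounded on $L^2(Q)$ and $R1_Q\ne0$, the mean is bounded too. By Young's inequality, $K$ maps $L^2(Q)$ into $L^4(Q)$. As $Kg$ is bounded, $\|w\|_{L^4(Q)}\le C$.

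For $m>0$, let $v=(f-m)_+$, and let $V(m)$ be the area of $\{f>m\}\cap Q$. Each $D_dv$ has the sign of $D_df$ and no larger modulus, so $\varphi'(D_df)D_dv\ge\varphi(D_dv)$. At most $4V(m)/h^2$ horizontal and vertical pairs in $Q$ have $D_dv\neq0$. Multiplying (3) by $v$ and summing by parts gives

$$\varphi(1)\,[\mathrm{TV}(v)-4V(m)]\le\int_Qwv\le CV(m)^{1/4}\|v\|_2 .$$

Now $V(m)\le C/m^2$, and $\|v\|_2\le C\,\mathrm{TV}(v)$ as soon as $V(m)\le\frac12$. For $m\ge m_0$, with $m_0$ large, we can absorb the right side and get $\|v\|_2\le C_1V(m)$. Consequently

$$V(m')\le C_1^2\,V(m)^2/(m'-m)^2\qquad(m'>m\ge m_0).$$

Enlarge $m_0$ so that $16C_1^2V(m_0)\le1$. Induction gives $V(m_0+1-2^{-i})\le4^{-i}V(m_0)$ for all $i$. Thus $f\le m_0+1$. The same argument applies to $-f$. ∎

## Appendix B: Proof of Theorem 3

As in the one-dimensional examples of [10], we recover the slope from a prescribed flux. We then solve for the object.

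*1) A flux profile.* We construct an even Lipschitz function $Z$ on $[-\frac12,\frac12]$, nonincreasing in $|s|$, with $Z(0)=1$ and $Z(s)=0$ for $k|s|\ge\frac12$. We also construct an object $v$ such that

$$Kv=-Z'(x_1)\ \text{on }Q,\qquad\|v\|_*\le Ck^2,\qquad 1-Z(s)\ge c\,\sigma(k|s|)\ \text{ for }k|s|\le\tfrac12, \tag{B1}$$

and whose jump across $x_1=0$ is nonnegative.

In denoising, take $Z=1-2|s|$ and $v=2\operatorname{sign}x_1$. In deblurring, take $Z=\cos\pi s$. The function $\sin\pi x_1$ is its own mirror extension, so it is an eigenfunction of $K$ with a nonzero eigenvalue. A multiple of it serves as $v$.

In tomography, fix an even function $Z_0$ supported in $[-\frac12,\frac12]$. We take it nonincreasing in $|s|$, smooth on $\mathbb R\setminus\{0\}$, and equal to $1+s^2\log|s|$ near $0$. Then $Z(s)=Z_0(ks)$ satisfies the last inequality in (B1). Let $q=-Z_0'$, and let $\chi\in C_c^\infty(-1,1)$ be nonnegative and equal to 1 on $[-\frac12,\frac12]$. Define

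$$W(x)=k\,q(kx_1)\chi(x_2),\qquad \hat v(\xi)=|\xi|\,\hat W(\xi).$$

We write $|\xi|=|\xi_1|+(|\xi|-|\xi_1|)$ and bound the two resulting parts of $v$.

The first part is $k^2(\mathcal Hq')(kx_1)\chi(x_2)$, where $\mathcal H$ is the Hilbert transform. The function $\log(z/(z+i))$ belongs to the Hardy space $H^2$ of the upper half-plane. On the real axis its real part is

$$\ell(s)=\log|s|-\tfrac12\log(1+s^2).$$

Its imaginary part $\mathcal H\ell$ is bounded and jumps by $-\pi$ at $0$. Near $0$ we have $q'=-2\log|s|-3$. Hence $q'+2\ell\in W^{1,2}(\mathbb R)$, and the Hilbert transform of this sum is bounded and continuous. It follows that $\mathcal Hq'$ is bounded and jumps by $2\pi$ at $0$.

The Fourier transform of the second part is bounded in modulus by $|\xi_2||\hat W|$. Since $q\in W^{1,2}(\mathbb R)$, we have $\hat q\in L^1$, so this bound has integral at most $Ck$. The second part is therefore continuous and bounded by $Ck$.

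Thus $\|v\|_\infty\le Ck^2$. Off the support of $W$,

$$v(x)=-\frac1{2\pi}\int\frac{W(y)}{|x-y|^3}\,dy,$$

and $\|W\|_1\le C$. Hence $\|v\|_1\le Ck^2$. Finally $Kv=W$, which equals $-Z'(x_1)$ on $Q$.

*2) The image and the object.* Put $F(t)=\varphi(t)+2\gamma\varphi(t/\sqrt2)$ and $L_F=F'(\infty)=(1+\sqrt2\gamma)L$. Define $\tau(0)=T$ and

$$\tau(s)=\min\{t\ge0:F'(t)=F'(T)Z(s)\}\qquad(s\ne0).$$

This function is nonincreasing in $|s|$ and vanishes at $\pm\frac12$. Let $f$ be the image that depends only on $x_1$, vanishes in the first column, and has slope $\tau(jh)$ across each interior line $x_1=jh$.

In the column between $jh$ and $(j+1)h$, the left side of (3) equals

$$\frac{F'(\tau(jh))-F'(\tau((j+1)h))}{h}=F'(T)\,\frac{Z(jh)-Z((j+1)h)}{h}=F'(T)\,PKv .$$

So $f$ satisfies (3) for the object

$$g=f+\tfrac12\lambda^2F'(T)\,v .$$

By convexity, $f$ is the reconstruction of $g$. The first bound in (8) and the statement on the jump of $g$ follow.

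*3) The amplitude.* By monotonicity of $\tau$, we have $0\le f\le hT+\int\tau$. If $s\neq0$ and $\tau(s)>t\ge0$, then $F'(t)<L_FZ(s)$. In that case $k|s|<\frac12$ and

$$c\,\sigma(k|s|)\le1-Z(s)<1-\frac{F'(t)}{L_F}\le\frac{\varepsilon(t/\sqrt2)}{L}.$$

By (4), the set $\{\tau>t\}$ has length at most $(C/k)\,\rho(\varepsilon(t/\sqrt2))$. Integration over $0<t<T$ gives the second bound in (8). ∎

## Appendix C: Proof of Theorem 4

*1) Upper bound.* The bound $2AN$ is trivial. For the other, apply (7) with $\kappa=2C_0A/\lambda^2\ge1$. We may assume $T\ge2$. Since $\varphi''(t)=2(1+t^2)^{-3/2}$, we have

$$\varphi'(T)-\varphi'(t)\ge t\,\varphi''(2t)\ge\frac1{6t^2}\qquad(1\le t\le T/2).$$

By (5) and (7),

$$2A\ge\frac1{\sqrt{6\kappa}}\int_1^{T/2}\frac{dt}{t\sqrt{\log(6e\kappa t^2)}}=\frac{\sqrt{\log(6e\kappa T^2/4)}-\sqrt{\log(6e\kappa)}}{\sqrt{6\kappa}} .$$

Hence $\log T\le24\kappa A^2+\log(6e\kappa)\le CA^3/\lambda^2$.

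*2) Lower bound.* Here $L=2$ and $\varepsilon(t)\le t^{-2}$. By (5),

$$\int_0^T\rho(\varepsilon(t))\,dt\le C\sqrt{\log(eT)}\qquad(T\ge1).$$

Apply Theorem 3 with

$$k^2=c_1A/\lambda^2,\qquad T=\min\{AN/4,\ \exp(c_2A^3/\lambda^2-1)\}.$$

Choose $c_1$ so small that (8) gives $\|g-f\|_*\le A/2$. Then choose $c_2$ so small that

$$\|f\|_\infty\le A/4+CA\sqrt{c_2/c_1}\le A/2 .$$

The requirements $k\ge1$ and $T\ge1$ hold when $A/\max(1,\lambda^2)$ exceeds an absolute constant. Then $\|g\|_*\le A$, so $S\ge T$. ∎

## Appendix D: Proof of Theorem 5

*1) Suppose that (6) fails.* For $0<\eta\le1$, let $f_\eta\in W^{1,2}(Q)$ be the reconstruction with the potential $\varphi_\eta(t)=\varphi(t)+\eta t^2$. Step 3 of Appendix A applies with integrals in place of sums. It gives $\|f_\eta\|_\infty\le B$, uniformly in $\eta$. By (A1), the mirror extension $w$ of $2\lambda^{-2}K(g-f_\eta)|_Q$ has modulus $\kappa\omega$, with $\kappa$ independent of $\eta$.

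The mirror extension $u$ of $f_\eta$ is a weak solution of

$$-\operatorname{div}\left(\varphi_\eta'(|\nabla u|)\frac{\nabla u}{|\nabla u|}\right)=w\quad\text{in }\mathbb R^2 .$$

By (1), $0\le\varphi''(t)\le\varphi'(t)/t\le2M$, so this equation is uniformly elliptic. Its right side is Hölder continuous. Standard regularity theory [18] gives $u\in C^2$.

Choose $T$ so large that the left side of (7) exceeds $2B$. This choice does not depend on $\eta$. Let $s_0=\rho(\varphi_\eta'(T)/\kappa)$, and define $m$ on $[0,s_0]$ by

$$m(0)=0,\qquad\varphi_\eta'(m'(s))=\varphi_\eta'(T)-\kappa\sigma(s).$$

Then $0<m'\le T$ on $[0,s_0)$, and

$$m(s_0)=\int_0^T\rho\!\left(\frac{\varphi_\eta'(T)-\varphi_\eta'(t)}\kappa\right)dt>2B .$$

Suppose that $u(y)-u(x)-m(|y-x|)$ is positive somewhere on $|y-x|\le s_0$. By periodicity it has a maximum, at which $s=|y-x|$ lies in $(0,s_0)$. Let $e=(y-x)/s$, and let $n$ be a unit vector orthogonal to $e$. At the maximum, $\nabla u(x)=\nabla u(y)=m'(s)e$ and

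$$u_{nn}(y)\le u_{nn}(x),\qquad u_{ee}(y)\le m''(s),\qquad-u_{ee}(x)\le m''(s).$$

At both points the equation reads $w=-\varphi_\eta''(m')u_{ee}-(\varphi_\eta'(m')/m')u_{nn}$. Therefore

$$w(y)-w(x)\ge-2\varphi_\eta''(m')\,m''=2\kappa\sigma'(s)\ge2\kappa\,\omega(s).$$

This contradicts the modulus of $w$. Hence every $f_\eta$ is $T$-Lipschitz.

Let $f$ be a uniform limit of $f_\eta$ along a sequence $\eta\to0$. Lower semicontinuity gives $J(f)\le J(u)$ for every Lipschitz $u$. Any $u\in BV(Q)$ is the $L^2$ limit of the radial mollifications of its mirror extension. By Jensen's inequality these have energy at most $E(u)$ on $Q$. Thus the Lipschitz function $f$ is the minimizer over $BV(Q)$.

*2) Suppose that (6) holds.* Take $Z$ and $v$ from Appendix B with $k=1$. For $s\ne0$, let $\tau(s)=\min\{t\ge0:\varphi'(t)=LZ(s)\}$. Step 3 of Appendix B, with $\gamma=0$, shows that $\tau$ is integrable. On $Q$, put

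$$f(x)=1_{\{x_1>0\}}+\int_{-1/2}^{x_1}\tau(s)\,ds,$$

and let $g=f+\frac12\lambda^2Lv$.

The $C^1$ field $z=(LZ(x_1),0)$ satisfies $|z|\le L$ and has zero normal component on $\partial Q$. Almost everywhere it equals the gradient of $\varphi(|\cdot|)$ at $\nabla f$, and on the jump it equals $(L,0)$. Hence, for all $u\in BV(Q)$,

$$E(u)-E(f)\ge\int_Qz\cdot D(u-f)=\frac2{\lambda^2}\int_QK(g-f)\,(u-f).$$

This is the optimality condition, so $f$ is the reconstruction of $g$. ∎

## Appendix E: Proof of Theorem 6

By uniqueness, the reconstruction $f$ is radial. Its profile has locally bounded variation on $(0,\infty)$, so it suffices to show that every jump $[f](r)=f(r^+)-f(r^-)$ vanishes. This is immediate if $L=\infty$, so assume $L<\infty$.

Put $v=g-f$ and $w=2\lambda^{-2}Kv\in\dot H^{1/2}\subset L^4$. With $\langle w,u\rangle=2\lambda^{-2}\langle Rv,Ru\rangle$, optimality reads

$$\langle w,u-f\rangle\le E(u)-E(f)\qquad(u\in H). \tag{E1}$$

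*1) The flux.* Let $B_r$ be the centered disk of radius $r$, and let

$$\zeta(r)=-\frac1{2\pi r}\int_{B_r}w,\qquad\text{so that}\quad(r\zeta)'=-rw .$$

Taking $u=f-t1_{B_r}$ in (E1) gives

$$t\,\zeta(r)\le L\big(|[f](r)+t|-|[f](r)|\big)\qquad(t\in\mathbb R).$$

Thus $|\zeta|\le L$ everywhere, and $\zeta=L\operatorname{sign}[f]$ at every jump.

*2) Where a jump could be.* Fix $r_0>0$. Let $\chi$ be a smooth radial cutoff, supported in an annulus and equal to 1 near $r_0$. Near that circle, $K((1-\chi)v)$ is smooth, because the kernel of $K$ is smooth off the diagonal. Let the finite measure $\nu$ be the derivative of the profile of $\chi v$. Then

$$\partial_rK(\chi v)(r)=\int\Gamma(r,y)\,d\nu(y),$$

where, uniformly for $r$ and $y$ in a compact subset of $(0,\infty)$,

$$\Gamma(r,y)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{y\cos\theta\,d\theta}{\sqrt{r^2+y^2-2ry\cos\theta}}=\frac1\pi\log\frac1{|r-y|}+O(1).$$

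So $w$ is locally absolutely continuous and $\zeta$ is $C^1$. Near $r_0$,

$$\zeta''(r)=-\frac{2}{\pi\lambda^2}\int\log\frac1{|r-y|}\,d\nu(y)+O(1).$$

We integrate this against the weight $s^{-2}(s-|r-r_0|)_+$, which has mass one. The resulting average of $\log(1/|r-y|)$ is bounded in modulus by $\log(1/s)+C$. As $s\to0$, it equals $\log(1/s)+O(1)$ if $y=r_0$, and stays bounded if $y\ne r_0$. Dominated convergence yields

$$\lim_{s\to0}\frac{\zeta(r_0+s)+\zeta(r_0-s)-2\zeta(r_0)}{s^2\log(1/s)}=\frac2{\pi\lambda^2}\big([f]-[g]\big)(r_0).$$

If $[f](r_0)>0$, then $\zeta$ is maximal at $r_0$, so $[g](r_0)\ge[f](r_0)>0$. Likewise, $[f](r_0)<0$ forces $[g](r_0)<0$. The only possible jump of $f$ is therefore an upward one at $r=1$. Suppose that it occurs. Then

$$\zeta(1)=L,\qquad\zeta'(1)=0,\qquad w(1)=-L. \tag{E2}$$

*3) A dilation.* We compare $f$ with its dilations, in the manner of Pohozaev's identity [19]. For $a>1$, the map $U_au(x)=a^{-3/2}u(x/a)$ is an isometry of $H$. By convexity of $\varphi$,

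$$E(U_af)=a^2\int\varphi(a^{-5/2}|\nabla f|)+a^{-1/2}L\int|D^sf|\le a^{-1/2}E(f).$$

Hence (E1) gives $\langle w,U_af-f\rangle\le0$. The Cauchy–Schwarz inequality in $H$ gives $\langle w,U_av-v\rangle\le0$. Adding the two, we find $\langle w,U_ag\rangle\le\langle w,g\rangle$.

Let $G(r)=(2-r)_+^4$ and $Y=rG'+\frac32G$. We have

$$\langle w,U_ag\rangle=2\pi a^{-3/2}\int_a^\infty G(r/a)\,w(r)\,r\,dr .$$

Its derivative at $a=1$ is nonpositive, which means that

$$0\le w(1)+\int_1^2Yw\,r\,dr. \tag{E3}$$

On $[1,2]$ we have $Y'=(2-r)^2(22r-20)\ge0$, $Y(2)=0$, and $\int_1^2Y=-\frac9{10}$. Using $rw=-(r\zeta)'$, the bound $\zeta\le L$, and (E2), we obtain

$$\int_1^2Yw\,r\,dr=LY(1)+\int_1^2Y'\,r\zeta\,dr\le L\Big(Y(1)+\int_1^2rY'\,dr\Big)=-L\int_1^2Y=\frac{9L}{10}.$$

Since $w(1)=-L$, the right side of (E3) is at most $-L/10$. This contradiction shows that $f$ has no jump. ∎
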